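# An Unconditional Lower Bound for Exact Real-Arithmetic Inference in Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact inference in a continuous time Bayesian network (CTBN) is performed by exponentiating the joint intensity matrix. We prove, with no complexity assumption, that this method is optimal to within a factor of two on every graph, in the following model. Precomputation, arithmetic and polynomial root finding are free. Each exponential, logarithm, or unknown function in a system of differential equations costs one unit. If the query node and its ancestors have $N$ joint states, the joint matrix gives the node's marginal, as a function of time, at cost $N-1$. We show that cost at least $N/2$ is necessary for almost all real intensities and for a density-one set of integer intensities, even when the initial states are given. For these intensities we find the exact optimum on polytrees and on strongly connected graphs. The bounds concern exact values and do not apply to numerical approximation.

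## 1 INTRODUCTION

Sturlaugson and Sheppard (2014) pointed out that the exponential size of the joint intensity matrix does not by itself exclude a better method of exact inference in CTBNs. They addressed this by proving NP-hardness with given initial states. Their answer depends on P ≠ NP, and it concerns specially built networks. It leaves room for a compact exact method on simple graphs or for typical intensities. Such a method might exponentiate many small matrices, or solve a small nonlinear system of differential equations.

We rule out these methods unconditionally, by counting the transcendental operations needed to obtain one marginal exactly. Fix any graph, any state counts and any initial states, and let $N$ be the number of joint states of the query node and its ancestors. For almost all intensities, the count lies between $N/2$ and $N-1$. For the last node of a chain of $n$ binary nodes it is exactly $2^n-1$. Thus, once the non-ancestors are discarded, graph structure saves at most a factor of two in this count. In a Bayesian network, by contrast, exact inference on polytrees takes linearly many arithmetic operations in the size of the tables (Pearl, 1988).

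The count equals the dimension of the rational span of the eigenvalues that appear in the marginal. A sparse CTBN has few parameters, so one might expect many linear relations among its eigenvalues. Most of our work goes into excluding such relations, which we do by computing a Galois group.

## 2 BACKGROUND

### 2.1 CONTINUOUS TIME BAYESIAN NETWORKS

A CTBN (Nodelman, Shelton, & Koller, 2002) has a directed graph, possibly cyclic, in which node $i$ has $k_i\ge2$ states. Each node has one intensity matrix for every instantiation of its parents. We write $\theta$ for the vector of all off-diagonal entries of these matrices. The diagonal entries make the rows sum to zero. In algebraic arguments we allow $\theta$ to be complex or indeterminate.

Fix the initial states, a query node $v$ and one of its states $x$. The marginal to be computed is
$$f(t)=P(X_v(t)=x).$$
Only $v$ and its ancestors affect $f$, so **we delete all other nodes**.

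A set $S$ of nodes is *ancestral* if it contains the parents of its members. Such a set is a Markov process on $N_S=\prod_{i\in S}k_i$ states. Let $Q_S$ be its joint intensity matrix and let $\chi_S(z)=\det(zI-Q_S)$. For the empty set, $Q_S$ is the $1\times1$ zero matrix. We omit the subscript when $S$ is the whole graph.

If $S'\subseteq S$ are both ancestral, the functions of the nodes in $S'$ form an invariant subspace of $Q_S$. Hence $\chi_{S'}$ divides $\chi_S$. Independent parts of a network combine by the Kronecker sum $A\oplus B=A\otimes I+I\otimes B$, whose eigenvalues are the sums of those of $A$ and $B$.

The marginal has a unique expansion
$$f(t)=\sum_{\lambda\in\Lambda}p_\lambda(t)e^{\lambda t}\tag{1}$$
with nonzero polynomials $p_\lambda$. Its *exponents* $\lambda\in\Lambda$ are the poles of its Laplace transform, and they are eigenvalues of $Q$.

### 2.2 PREVIOUS COMPLEXITY RESULTS

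Nodelman et al. (2002) explained why the usual decomposition of inference fails for CTBNs: even in a chain, the nodes become entangled, and a single node is not Markov. Sturlaugson and Sheppard (2014) proved exact and approximate inference NP-hard by reduction from 3SAT. Mean-field and belief propagation methods use small systems of differential equations to approximate marginals (Cohn, El-Hay, Friedman, & Kupferman, 2010; El-Hay, Cohn, Friedman, & Kupferman, 2010). NP-hardness does not say that a system of this size cannot be exact, since a small system may itself be hard to solve.

Counting non-arithmetic operations is an established route to lower bounds. Shamos and Yuval (1976) used complex function theory to do so for sums of square roots. Grigoriev, Singer, and Yao (1995) used Galois groups to count the root extractions and exponentiations needed for algebraic functions. Our Lemma 3.1 is a standard transcendence degree argument in this tradition.

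The use of Galois groups to restrict linear relations among roots is also classical (Girstmair, 1999). For generic quantum Hamiltonians, particular relations such as arithmetic progressions of eigenvalues have been excluded by specializing the parameters (Basso et al., 2025). What is new here is the Galois group for an arbitrary CTBN graph, and the resulting tight bound on inference.

### 2.3 RESULTS FROM ALGEBRA

We use four published results.

- **Specialization** (Lang, 2002, Ch. VII, §2). Let $p\in\mathbb Q[\theta][z]$ be monic. Substitute for $\theta$ elements of a field $E$ of characteristic zero. If the resulting polynomial has distinct roots, its Galois group over $E$ is a subgroup of that of $p$ over $\mathbb Q(\theta)$, under a matching of roots that respects the monic factors of $p$.
- **Hilbert irreducibility** (Cohen, 1981). Let $p\in\mathbb Z[\theta][z]$ be monic with distinct roots. Among vectors $\theta$ with entries in $\{1,\dots,B\}$, the fraction at which the Galois group over $\mathbb Q$ differs from the generic group tends to zero as $B\to\infty$.
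- **Lindemann–Weierstrass** (Baker, 1975, Ch. 1). If algebraic numbers are linearly independent over $\mathbb Q$, their exponentials are algebraically independent.
- **Square roots** (Besicovitch, 1940). The square roots of distinct positive squarefree integers are linearly independent over $\mathbb Q$.

## 3 THE COST OF EXACT INFERENCE

**Definition 3.1.** *A computation on an open interval of times is a finite chain of fields $\mathbb C(t)=K_0\subseteq\dots\subseteq K_r$ of meromorphic functions on that interval. Each step is of one of two kinds.*

1. *At cost $0$, it adjoins a function that is algebraic over $K_{i-1}$.*
2. *At cost $m$, it adjoins functions $y_1,\dots,y_m$ whose derivatives are algebraic over $K_{i-1}(y_1,\dots,y_m)$.*

*We write $\operatorname{cost}(f)$ for the least total cost of a computation, on any interval, with $f\in K_r$.*

All constants are free, including the eigenvalues and eigenvectors of $Q$. An exponential, logarithm, sine or indefinite integral costs one. The exponential of an $m\times m$ matrix costs at most $m$, since only its eigenvalues need to be exponentiated.

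A first-order system of differential equations in $m$ unknowns costs $m$, with any algebraic right-hand sides and any boundary conditions. Each exponential or logarithm in the right-hand sides adds one unknown.

**Lemma 3.1.** *For $f$ as in (1), $\operatorname{cost}(f)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\Lambda$.*

*Proof.* Let the dimension be $d$. Choose $\gamma_1,\dots,\gamma_d$ so that every exponent is an integer combination of them. Then $f$ is rational in $t,e^{\gamma_1t},\dots,e^{\gamma_dt}$, so its cost is at most $d$.

Conversely, take a computation of cost $m$. Let $K$ consist of the meromorphic functions on the interval that are algebraic over $K_r$. This field has transcendence degree at most $m$ over $\mathbb C(t)$. It is closed under differentiation, by induction on the steps and implicit differentiation of minimal polynomials.

Fix $\lambda\in\Lambda$, and apply $\prod_{\mu\in\Lambda\setminus\{\lambda\}}(d/dt-\mu)^{1+\deg p_\mu}$ to $f$. The result is a nonzero polynomial times $e^{\lambda t}$, so $e^{\lambda t}\in K$. The same operators show that exponentials with distinct exponents are linearly independent over $\mathbb C(t)$.

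Choose $\lambda_1,\dots,\lambda_d\in\Lambda$ linearly independent over $\mathbb Q$. Distinct monomials in the $e^{\lambda_jt}$ have distinct exponents. These $d$ elements of $K$ are therefore algebraically independent over $\mathbb C(t)$, and $m\ge d$. □

The same bound applies to algorithms that evaluate $f$ at one time. A *straight-line program* starts from $t$ and finitely many complex constants. Each instruction adds, multiplies, applies $\exp$ or the principal logarithm, or picks a root of a nonzero polynomial whose coefficients have been computed. The last kind includes division.

**Lemma 3.2.** *Let $E$ be a set of times that is uncountable or dense in some interval. Suppose a straight-line program outputs $f(t)$ for every $t\in E$, with suitable choices of roots. Then it has at least $\operatorname{cost}(f)$ exponential or logarithm instructions.*

*Proof.* Call a set *large* if it has the property assumed of $E$. A large set stays large when a discrete set is removed. If it is partitioned into finitely many parts, one part is large. If it is covered by open intervals, it meets one of them in a large set.

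We show by induction that, on a large subset of some interval, all values computed so far agree with analytic functions on that interval. Sums, products and exponentials preserve this property.

For a root instruction, pass to the monic squarefree part of the polynomial over the field of meromorphic functions. Outside a discrete set of times, its roots are simple and are locally given by finitely many analytic functions. Likewise, outside the zeros of its argument, a principal logarithm locally agrees with one of at most two analytic branches. In either case, we shrink the interval and keep a branch that is used on a large set.

The resulting functions form a computation in the sense of Definition 3.1. Its output agrees with $f$ on a large set, and hence on the whole interval. □

Each execution path of a branching algorithm is a straight-line program. Suppose that, for a given network, there are countably many paths. This allows comparisons, rounding, and arbitrary oracles with discrete answers. Then an exact algorithm needs $\operatorname{cost}(f)$ exponentials or logarithms at all but countably many times. If there are finitely many paths, correctness at the rational times of one interval already forces this cost in the worst case.

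Finally, multiplying all intensities by $t$ and querying at time $1$ gives $f(t)$. So the bound also covers algorithms that take the intensities as input and answer only at time $1$.

## 4 THE EIGENVALUES OF A CTBN

### 4.1 FORESTS

An *in-forest* is an acyclic graph in which every node has at most one child. Its childless nodes are its *outputs*. A *potential* $V$ is a function of the joint state of the outputs, viewed as a diagonal matrix on the whole state space. For the empty forest, a potential is one number. A matrix is *simple* if its eigenvalues are distinct.

**Lemma 4.1.** *Every in-forest has complex intensities for which its joint matrix $L$ is simple and $\det(zI-L-V)$ has the full symmetric Galois group over $\mathbb C(V)$. Here the values of the potential $V$ are indeterminates.*

*Proof.* We first note two consequences of the conclusion. Near $V=0$, the eigenvalues $\mu_i(V)$ and spectral projections $\Pi_i(V)$ of $L+V$ are analytic, and the Galois group permutes them.

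(i) Each $\mu_i$ is nonconstant, since adding a constant to $V$ shifts it. Each $\mu_i-\mu_j$ with $i\ne j$ is nonconstant, since it is nonzero and a transposition changes its sign.

(ii) No function $\operatorname{tr}(\Pi_i(V)\Pi_j(0))$ vanishes identically. Indeed, for fixed $j$ these functions are conjugate and sum to $1$.

We now use induction on the number of nodes. The empty forest is trivial.

*Construction.* Choose an output $r$, with states $0,\dots,k-1$. Its strict ancestors form one in-forest, whose outputs are the parents of $r$. The remaining nodes, other than $r$, form a second. Let $L_1$ and $L_2$ be the matrices that induction provides for them. Rescale $L_2$ by a nonzero constant so that $A_0=L_1\oplus L_2$ is simple. Rescaling preserves the conclusion of the lemma.

For each $a\ge1$, let $r$ move from $0$ to $a$ with intensity $\varepsilon$. Let it move from $a$ to $0$ with intensity $u_a$, a function of its parents. It has no other transitions.

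Consider potentials that equal $0$ when $r$ is in state $0$, and equal $V_a+s_a$ when $r$ is in state $a\ge1$. Here $V_a$ is a potential for the second forest and $s_a$ is a scalar. Put
$$A_a=(L_1-u_a)\oplus(L_2+V_a).$$
Divide $M=L+V$ into blocks according to the state of $r$. The blocks that can be nonzero are
$$M_{00}=A_0-(k-1)\varepsilon I,\quad M_{0a}=\varepsilon I,\quad M_{a0}=u_a\otimes I,\quad M_{aa}=A_a+s_aI.$$

*Choice of $u_a$ and $V_a$.* We choose these near zero, so that each $A_a$ is simple, and subject to three conditions.

- (A) The matrix $L$ is simple when $\varepsilon=0$.
- (B) For each $a\ge1$, the differences $\alpha-\beta$ are pairwise distinct as $\alpha$ ranges over the eigenvalues of $A_a$ and $\beta$ over those of $A_0$.
- (C) For each such pair, the spectral projections satisfy $\operatorname{tr}(\Pi_\alpha(u_a\otimes I)\Pi_\beta)\ne0$.

It suffices to check that each of these finitely many analytic inequations holds somewhere. Write $\mu_i,\Pi_i$ for the first forest and $\tilde\mu_j,\tilde\Pi_j$ for the second. Then
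$$\alpha=\mu_i(-u_a)+\tilde\mu_j(V_a),\qquad \beta=\mu_{i'}(0)+\tilde\mu_{j'}(0).$$

For (A), the matrix is block triangular. Its diagonal blocks are simple for small $u_a$, and (i) separates the eigenvalues of different blocks. For (B), the difference of two eigenvalues of $A_a$ is nonconstant by (i), whereas $A_0$ is constant and simple. For (C), the identity $u_a=L_1-(L_1-u_a)$ shows that the trace equals
$$\bigl(\mu_{i'}(0)-\mu_i(-u_a)\bigr)\ \operatorname{tr}\bigl(\Pi_i(-u_a)\Pi_{i'}(0)\bigr)\ \operatorname{tr}\bigl(\tilde\Pi_j(V_a)\tilde\Pi_{j'}(0)\bigr).$$
No factor vanishes identically, by (i) and (ii). Fix such a choice.

*One collision.* At $\varepsilon=0$, the eigenvalues of $M$ are the affine functions $\alpha+s_a$ and $\beta$. They are distinct outside finitely many hyperplanes in the space $\mathbb C^{k-1}$ of vectors $s$.

Fix $a,\alpha,\beta$. By (B), there is a point $s^0$ at which $\alpha+s_a=\beta$ is the only coincidence. Let $s=s^0+\delta e_a$. For small $\delta$ and $\varepsilon$,
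$$\det(zI-M)=\bigl((z-\beta)^2-\sigma(z-\beta)+\pi\bigr)h(z).$$
Here $\sigma,\pi$ and the coefficients of $h$ are analytic in $(\delta,\varepsilon)$. At the origin, $\sigma=\pi=0$ and $h(\beta)\ne0$. The discriminant $d=\sigma^2-4\pi$ satisfies $d(\delta,0)=\delta^2$.

Put $R_0=(zI-A_0)^{-1}$ and $R_b=((z-s_b^0)I-A_b)^{-1}$. At the origin, Jacobi's formula gives
$$\frac{\partial_\varepsilon\det(zI-M)}{\det(zI-M)}=(k-1)\operatorname{tr}R_0-\sum_{b\ge1}\operatorname{tr}\bigl(R_b(u_b\otimes I)R_0\bigr).$$
Compare the coefficients of $(z-\beta)^{-2}$. On the right only $b=a$ contributes, so
$$\partial_\varepsilon\pi(0,0)=-\operatorname{tr}\bigl(\Pi_\alpha(u_a\otimes I)\Pi_\beta\bigr)\ne0.$$
Thus $\partial_\varepsilon d(0,0)\ne0$. By the implicit function theorem, the zero set of $d$ is locally a curve $\varepsilon=c\delta^2+O(\delta^3)$ with $c\ne0$.

For every small $\varepsilon\ne0$, the function $d(\cdot,\varepsilon)$ therefore has a simple zero near $0$. A loop around this zero alone exchanges the two colliding eigenvalues and fixes all others.

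*Combining the collisions.* Fix a base point outside the hyperplanes. Their complement is connected, so for each triple $(a,\alpha,\beta)$ we can choose a path in it from the base point into the small $\delta$-disc just used. For small $\varepsilon$, the eigenvalues along these finitely many compact paths stay distinct and close to their values at $\varepsilon=0$. They therefore keep their labels.

Fix one $\varepsilon\ne0$ that is small enough for all these requirements and, by (A), keeps $L$ simple. Following a path, its loop, and the path back transposes the labels $(a,\alpha)$ and $\beta$. Analytic continuation along a closed path is an automorphism over $\mathbb C(V)$, so all these transpositions lie in the Galois group. They connect all labels, and hence generate the symmetric group. □

### 4.2 ARBITRARY GRAPHS

Let $C_1,\dots,C_\ell$ be the strongly connected components, with ancestors listed first. For a component $C$, let $\operatorname{An}(C)$ consist of $C$ and its ancestors. Define
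$$\varphi_C=\frac{\chi_{\operatorname{An}(C)}}{\chi_{\operatorname{An}(C)\setminus C}},\qquad D_C=\deg\varphi_C=N_{\operatorname{An}(C)}-N_{\operatorname{An}(C)\setminus C}.$$

The sum $\tau_C$ of the roots of $\varphi_C$ is a difference of two traces, so it is an integer linear form in $\theta$. It involves only intensities in $\operatorname{An}(C)$, and those in $C$ have negative coefficients. The forms $\tau_C$ are therefore linearly independent. In particular, the polynomials $\varphi_C$ are distinct.

We will use the *independent specialization*. In it, each node ignores its parents and has a simple intensity matrix, and these matrices are scaled so that their Kronecker sum is simple. Its existence shows that $\chi$ has distinct roots for indeterminate $\theta$.

**Theorem 4.2.** *For every graph and all state counts, the Galois group of $\prod_C\varphi_C$ over $\mathbb Q(\theta)$, with $\theta$ indeterminate, is $\prod_C\operatorname{Sym}(D_C)$.*

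*Proof.* Fix $C$ and a node $w\in C$. Every node of $\operatorname{An}(C)$ has a directed path to $w$. Choose a spanning tree of $\operatorname{An}(C)$ directed toward $w$, and restrict the intensities to depend only on parents in this tree.

Put $U=\operatorname{An}(C)\setminus\{w\}$. In the restricted network $U$ is ancestral, and $\varphi_C$ has the factor $\rho_w=\chi_{\operatorname{An}(C)}/\chi_U$. Its degree is
$$N_{\operatorname{An}(C)}(1-1/k_w)>D_C/2.\tag{2}$$

*A large symmetric subgroup.* Make the last state of $w$ absorbing. The joint matrix is then block triangular. One diagonal block is $Q_U$. The other has characteristic polynomial $\rho_w$. It is formed from $Q_U$ and the upper left $(k_w-1)\times(k_w-1)$ corners of the intensity matrices of $w$. These corners can be arbitrary, because the last column can restore the row sums.

If $k_w=2$, the corners form an arbitrary potential $V$ on the forest $U$, and we apply Lemma 4.1 to $U$. If $k_w\ge3$, we apply the lemma to the whole tree with $w$ given $k_w-1$ states. We then take the corners to be its intensity matrices for $w$ plus the potential $V$.

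In both cases $Q_U$ is constant and simple, and $\rho_w$ has the full symmetric group over $\mathbb C(V)$. The roots of $\rho_w$ are nonconstant, so $\chi_{\operatorname{An}(C)}$ has distinct roots. By specialization, the generic group of $\varphi_C$ contains $\operatorname{Sym}(\Omega)$ for a set $\Omega$ of more than half the roots, acting trivially on the others. Also, $\rho_w$ is irreducible when the tree intensities are indeterminate.

*Irreducibility.* Some monic irreducible factor $\psi$ of the generic $\varphi_C$ restricts to a multiple of $\rho_w$. By (2), its degree exceeds $D_C/2$, so the same factor $\psi$ serves for every $w\in C$.

Now use the independent specialization, which is a special case of every tree restriction. The eigenvalues are distinct sums $\sum_i\nu_i$, with one eigenvalue $\nu_i$ from each node. The roots of $\rho_w$ are the sums with $\nu_w\ne0$. The roots of $\varphi_C$ are the sums with $\nu_w\ne0$ for some $w\in C$. All of them are thus roots of $\psi$, so $\psi=\varphi_C$.

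The group of $\varphi_C$ is consequently transitive. The translates of $\Omega$ cover the roots, and each meets $\Omega$. The transpositions within these translates connect all roots, so the group is $\operatorname{Sym}(D_C)$.

*The product.* Let $\Gamma_j$ be the group of $\varphi_{C_1}\cdots\varphi_{C_j}$, and put $S=C_1\cup\dots\cup C_j$. This product divides $\chi_S$, because its factors are distinct irreducible divisors of $\chi_S$.

Use the specialization over $\mathbb C(V)$ above for $C=C_j$. Make the nodes of $S\setminus\operatorname{An}(C)$ independent, with constant matrices scaled so that $\chi_S$ has distinct roots. The earlier factors involve no intensity of $w$, so their roots are constants. Thus $\operatorname{Sym}(\Omega)$ lies in the kernel of the surjection $\Gamma_j\to\Gamma_{j-1}$.

This kernel acts faithfully on the roots of $\varphi_C$, as a normal subgroup of $\operatorname{Sym}(D_C)$. If $D_C\ge2$ it contains a transposition, and so it is the whole group. The case $D_C=1$ is trivial. Induction on $j$ completes the proof. □

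It remains to show that these eigenvalues appear in the marginal of the single node $v$. By Cramer's rule, the Laplace transform of $f$ is $H/\chi$ for some $H\in\mathbb Z[\theta][z]$.

**Lemma 4.3.** *For every component $C$, the resultant of $\varphi_C$ and $H$ with respect to $z$ is a nonzero polynomial in $\theta$.*

*Proof.* Otherwise the monic irreducible polynomial $\varphi_C$ divides $H$. Then, for all intensities, every exponent of $f$ is a root of $\chi/\varphi_C$. We give intensities for which this fails.

Choose $w\in C$ and a directed path $w=w_0\to\dots\to w_m=v$ without repeated nodes. Mark one state of each path node, using $x$ for $v$. Choose positive numbers $a_i$, one for each node, that are linearly independent over $\mathbb Q$.

Node $i$ redraws its state at rate $a_i$. For $j\ge1$, node $w_j$ draws its marked state if $w_{j-1}$ is in its marked state, and draws a fixed unmarked state otherwise. Every other node draws uniformly.

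For each node, choose a basis of the functions of its state that includes the constant $1$. Take the product basis. The *support* of a basis function is the set of nodes with a nonconstant factor. Give $w_j$ weight $j+1$, give the other nodes weight $1$, and order the basis by the total weight of the support.

Redrawing a node outside the support leaves the function unchanged. Redrawing a node inside it removes the dependence on that node, and can add dependence only on its predecessor on the path. This lowers the weight. Hence $Q$ is triangular in this basis, with diagonal entry $-\sum_{i\in J}a_i$ for support $J$.

The same holds for every ancestral set $S$. So $-a_w$ has multiplicity $k_w-1$ in $\chi_S$ if $w\in S$, and multiplicity zero otherwise. It follows that $-a_w$ is not a root of $\chi/\varphi_C$.

Let $q_j(t)$ be the probability that $w_j$ is in its marked state. Then
$$q_0'=a_w(1/k_w-q_0),\qquad q_j'=a_{w_j}(q_{j-1}-q_j).$$
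Since $q_0(0)\in\{0,1\}$, the transform of $q_0$ has a pole at $-a_w$. The relation $\hat q_j=(q_j(0)+a_{w_j}\hat q_{j-1})/(z+a_{w_j})$ carries this pole to $q_m=f$, a contradiction. □

## 5 EXACT INFERENCE IN CTBNS

Put $\Delta=\sum_CD_C$, and recall that $\ell$ is the number of components. Call the graph *laminar* if any two sets $\operatorname{An}(C)$ are nested or disjoint. After non-ancestors of $v$ are deleted, every polytree is laminar. So is every strongly connected graph.

**Theorem 5.1.** *Fix any graph, state counts, initial states and query. Let $N$ be the number of joint states of the query node and its ancestors.*

1. *For all intensities, $\operatorname{cost}(f)\le N-1$.*
2. *For algebraically independent positive intensities, and hence for Lebesgue-almost all intensities,*
$$\operatorname{cost}(f)\ge\Delta\ge N/2.$$
3. *For a fraction of intensity vectors with entries in $\{1,\dots,B\}$ that tends to $1$ as $B\to\infty$,*
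$$\operatorname{cost}(f)\ge\Delta-\ell+1\ge N/2.$$

*On laminar graphs the cost equals $\Delta$ in part 2 and $\Delta-\ell+1$ in part 3.*

*Proof.* The matrix $Q$ has the eigenvalue $0$, so it has at most $N-1$ nonzero eigenvalues. Lemma 3.1 gives part 1.

Call a numerical vector $\theta$ *good* if three conditions hold:

- $Q$ is simple;
- the resultants of Lemma 4.3 are nonzero;
- $\prod_C\varphi_C$ has the group of Theorem 4.2 over the field generated by $\theta$.

Algebraically independent vectors are good. Integer vectors are good with density one, by Hilbert irreducibility and because the zeros of a nonzero polynomial have density zero.

For good $\theta$, all $\Delta$ roots of $\prod_C\varphi_C$ are exponents of $f$. Consider a relation $\sum_\lambda c_\lambda\lambda=0$ among them, with rational coefficients. If $\lambda\ne\mu$ are roots of the same $\varphi_C$, their transposition lies in the Galois group. Applying it and subtracting gives
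$$(c_\lambda-c_\mu)(\lambda-\mu)=0.$$
Thus the coefficients are constant on the roots of each $\varphi_C$. The relations are therefore exactly those among the $\ell$ sums $\tau_C(\theta)$.

For algebraically independent $\theta$ there are no such relations, and the roots span a space of dimension $\Delta$. For positive integer $\theta$ the sums are rational and $\tau_{C_1}<0$. There are then $\ell-1$ independent relations, and the dimension is $\Delta-\ell+1$. Lemma 3.1 gives both lower bounds. Every $D_C$ is at least $1$, and the component of $v$ has $D_C\ge N/2$, so both bounds are at least $N/2$.

Suppose the graph is laminar. Then $\operatorname{An}(C)\setminus C$ is a disjoint union of sets $\operatorname{An}(C')$, and its joint matrix is their Kronecker sum. By induction on the components, every eigenvalue of $Q$ lies in the rational span of the roots of the $\varphi_C$. Lemma 3.1 gives equality. □

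Table 1 lists three cases. It shows that neither $N-1$ nor $N/2$ can be improved in the theorem.

Table 1: Exact cost for $n$ binary nodes, so that $N=2^n$.

| Graph and query | Almost all real intensities | Density-one integer intensities |
|---|---|---|
| Strongly connected, any node | $2^n-1$ | $2^n-1$ |
| Chain, last node | $2^n-1$ | $2^n-n$ |
| $n-1$ roots, their common child | $2^{n-1}+n-1$ | $2^{n-1}$ |

Lemma 3.2 allows exceptional times. For methods whose only transcendental operation is exponentiating matrices with algebraic entries, no positive rational time is exceptional.

**Corollary 5.2.** *Take good integer intensities and a rational time $t>0$. If $f(t)$ is algebraic over $\mathbb Q(e^{\beta_1},\dots,e^{\beta_m})$ for algebraic numbers $\beta_j$, then $m\ge N/2$.*

*Proof.* Extend a rational basis of the span of the $\beta_j$ to a basis $\gamma_1,\gamma_2,\dots$ of the span of the $\beta_j$ and the numbers $\lambda t$, $\lambda\in\Lambda$. Scale it so that all these numbers have integer coordinates. The $e^{\gamma_i}$ are algebraically independent by Lindemann–Weierstrass.

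Since $Q$ is simple, the $p_\lambda$ in (1) are nonzero algebraic constants. So $f(t)$ is a Laurent polynomial in the $e^{\gamma_i}$, with a different monomial for each $\lambda$. If some $\lambda t$ lay outside the span of the $\beta_j$, this polynomial would involve an added basis element. It would then be transcendental over the given field. Hence $m\ge\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\Lambda\ge N/2$. □

## 6 AN EXPLICIT EXAMPLE

Theorem 5.1 does not bound how large $B$ must be. We therefore give an explicit family with short integer intensities. Its query is the probability of a joint observation.

The network has a binary root $Y$ and binary children $Z_0,\dots,Z_{n-1}$, where $n\ge1$. All nodes start in state $0$. The root changes state in either direction with intensity $b=4^n$. The child $Z_i$ moves from $0$ to $1$ with intensity $2^{i+1}$ while $Y=1$, and has no other transitions. Every intensity has at most $2n+1$ bits.

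**Theorem 6.1.** *In this network, $g(t)=P(Z_0(t)=\dots=Z_{n-1}(t)=1)$ has cost exactly $2^n$.*

*Proof.* Let $J_t=\int_0^tY(s)\,ds$, and let $|m|$ be the number of ones in the binary expansion of $m$. Conditioning on the trajectory of $Y$ gives
$$g(t)=\mathbb E\prod_{i=0}^{n-1}\bigl(1-e^{-2^{i+1}J_t}\bigr)=\sum_{m=0}^{2^n-1}(-1)^{|m|}g_m(t),$$
where
$$g_m(t)=\mathbb E\,e^{-2mJ_t}=\begin{pmatrix}1&0\end{pmatrix}\exp\left[t\begin{pmatrix}-b&b\\b&-b-2m\end{pmatrix}\right]\begin{pmatrix}1\\1\end{pmatrix}.$$
We have $g_0=1$. For $m\ge1$, the eigenvalues $-b-m\pm\sqrt{b^2+m^2}$ are both nonzero. Since $g_m(0)=1$ and $g_m'(0)=0$, both are exponents of $g_m$.

For $0\le m<m'<2^n$, put $p=2b^2+m^2+m'^2$ and $q=m'^2-m^2$. Then
$$4(b^2+m^2)(b^2+m'^2)=p^2-q^2,\qquad 0<q^2<b^2<2p-1.$$
This product lies strictly between $(p-1)^2$ and $p^2$, so it is not a square. The $2^n$ integers $b^2+m^2$ thus have distinct squarefree parts. Their square roots, which include the rational number $b$, are linearly independent over $\mathbb Q$.

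Exponents from different $m$ are therefore distinct, and none cancels. Sums and differences of the conjugate pairs show that the exponents span the same space as these $2^n$ square roots. Lemma 3.1 completes the proof. □

For comparison, the networks of Sturlaugson and Sheppard (2014) never revisit a state, and all their exit intensities are integer multiples of one constant. Their marginals have cost at most $1$. The difficulty in those networks lies in finding the coefficients in (1), which our model supplies for free.

## 7 CONCLUSION

For almost all intensities, an exact marginal requires at least half as many transcendental operations as there are joint states of the query node and its ancestors. This holds on every graph and would remain true if P = NP. For such intensities, no method built from fewer than $N/2$ algebraic first-order differential equations can be exact on any interval of time.

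The restriction to exact values is necessary in this model, because Taylor polynomials approximate a marginal on any bounded interval at cost zero. We make no claim about the bit complexity of computing its digits. Two questions remain open: the exact cost on non-laminar graphs, and whether integer intensities of polynomial bit length attain the lower bound on every graph.

## References

Baker, A. (1975). *Transcendental number theory.* Cambridge University Press.

Basso, J., Ganguly, S., Sinclair, A., Srivastava, N., Stier, Z., & Vuong, T.-D. (2025). *On quantum to classical comparison for Davies generators.* arXiv:2510.07267.

Besicovitch, A. S. (1940). On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, *15*, 3–6.

Cohen, S. D. (1981). The distribution of Galois groups and Hilbert's irreducibility theorem. *Proceedings of the London Mathematical Society*, *43*, 227–250.

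Cohn, I., El-Hay, T., Friedman, N., & Kupferman, R. (2010). Mean field variational approximation for continuous-time Bayesian networks. *Journal of Machine Learning Research*, *11*, 2745–2783.

El-Hay, T., Cohn, I., Friedman, N., & Kupferman, R. (2010). Continuous-time belief propagation. In *Proceedings of the 27th International Conference on Machine Learning.*

Girstmair, K. (1999). Linear relations between roots of polynomials. *Acta Arithmetica*, *89*, 53–96.

Grigoriev, D., Singer, M., & Yao, A. (1995). On computing algebraic functions using logarithms and exponentials. *SIAM Journal on Computing*, *24*, 242–246.

Lang, S. (2002). *Algebra* (Rev. 3rd ed.). Springer.

Nodelman, U., Shelton, C. R., & Koller, D. (2002). Continuous time Bayesian networks. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence.*

Pearl, J. (1988). *Probabilistic reasoning in intelligent systems.* Morgan Kaufmann.

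Shamos, M. I., & Yuval, G. (1976). Lower bounds from complex function theory. In *Proceedings of the 17th Annual Symposium on Foundations of Computer Science.*

Sturlaugson, L., & Sheppard, J. W. (2014). Inference complexity in continuous time Bayesian networks. In *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence.*
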